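# Kernel-Independent Lower Bounds for Dynamic Mode Decomposition with Control Liouville Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm convergence theory of dynamic mode decomposition (DMD) with control Liouville operators requires the closed-loop total derivative operator to map between two different reproducing kernel Hilbert spaces (RKHSs). This paper bounds how far the two spaces can be brought together. The results cover every real analytic, strongly accessible, control-affine system that is not affine-linear, provided the domain RKHS contains the coordinate functions. First, suppose that one scale of RKHSs, with uniformly bounded point evaluations, is used for an affine basis of the feedback laws $Kx+u_0$. Then the largest operator norm between spaces at parameter distance $\delta$ is at least of order $1/\delta$ as $\delta\to0$, and this order is attained. Second, for almost every $(K,u_0)$, there is no single RKHS on which the operator is densely defined and bounded, even if the kernel is tailored to the feedback law and the region is arbitrarily small. For these laws, no choice of kernel makes the eigendecomposition approach norm convergent. Examples show that strong accessibility cannot be weakened to accessibility and that the offset $u_0$ cannot be omitted.

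## I. Introduction

Operator-theoretic identification replaces a nonlinear differential equation by a linear operator on a function space and approximates that operator from data. For control-affine systems, Rosenfeld and Kamalapurkar [1] factor the closed-loop total derivative operator into a control Liouville operator, which encodes the plant, and a multiplication operator, which encodes the feedback law. One open-loop data set can then be used to study many closed loops.

Two algorithms are developed in [1]. The first is based on the singular value decomposition (SVD) and, following [2], uses Bargmann-Fock spaces with different parameters as domain and range. For polynomial dynamics and feedback the operator is then compact, which leads to norm convergence under density hypotheses on the data. The second algorithm uses a single space, so that eigenfunctions are available, and it is presented as a heuristic. The question of which RKHSs and symbols give compact operators is left open there.

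Unboundedness on the usual spaces does not settle this question, because the kernel can be adapted to the plant, the feedback law, and the region of interest. Nonlinear vector fields with bounded total derivative operators do exist. Every super-linearizable field [3] is an example, and for a bilinear system the affine functions form an invariant space for all constant inputs.

This paper shows that state feedback removes this freedom. For analytic, strongly accessible systems with $n$ states and $m$ inputs that are not affine-linear, and for domain spaces that contain the coordinate functions, two results are established.

1. On any scale of RKHSs (Definition 2) shared by $m(n+1)+1$ affinely independent affine feedback laws, the operator norms grow at least like $1/\delta$ as the gap $\delta$ between domain and range closes (Theorem 1). For every such system this order is attained (Proposition 4).
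2. For almost every affine feedback law, no RKHS can serve as both domain and range of a densely defined, bounded total derivative operator (Theorem 2).

No genericity assumption is made on the plant, and no equilibrium, invariant region, or universality of the kernel is required.

Section II fixes the setting, and Section III describes the approach and earlier work. Section IV collects facts about Lie derivatives. Sections V and VI prove the two lower bounds. Section VII gives examples, Section VIII discusses the scope of the results, and Section IX concludes.

## II. Problem Statement

Consider the system
$$\dot x=f(x)+g(x)u \tag{1}$$
on a connected open set $\Omega\subset\mathbb R^n$, where $g$ has columns $g_1,\dots,g_m$. The Lie derivative along a vector field $v$ is $L_vh=\frac{\partial h}{\partial x}v$.

Let $\mathfrak s$ be the smallest vector space of vector fields that contains $g_1,\dots,g_m$ and is invariant under brackets with $f,g_1,\dots,g_m$. The system is *strongly accessible* [4] if $\mathfrak s$ spans $\mathbb R^n$ at some point. For analytic systems this then holds on a dense open set. The system is *affine-linear* if $f$ is affine and $g$ is constant.

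**Assumption 1.** The system (1) is real analytic, strongly accessible, and not affine-linear.

Let $\mathcal A$ be the space of feedback laws $\mu(x)=Kx+u_0$, identified with $\mathbb R^N$, where $N=m(n+1)$. The largest modulus of a coefficient of $\mu$ is denoted by $|\mu|$. The closed-loop field is $F_\mu=f+g\mu$.

A *region* is a compact set $X\subset\Omega$ that is the closure of a nonempty connected open set. RKHSs on $X$ are assumed to consist of continuously differentiable functions. Given two such spaces $\tilde H_d$ and $\tilde H_r$, the total derivative operator $A_{F_\mu}h=L_{F_\mu}h$ is defined for those $h\in\tilde H_d$ whose image lies in $\tilde H_r$. The factored operator $M_{\overline\mu}A_{f,g}$ of [1] is a restriction of $A_{F_\mu}$, whatever intermediate vector-valued space is used.

As in requirement (R2) of [1], the coordinate functions $x_1,\dots,x_n$ are required to belong to $\tilde H_d$. The objective is to bound the norm of $A_{F_\mu}$ from below, independently of the kernels.

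## III. Operators and Lower Bounds

Bounds on the operators imply bounds on iterated Lie derivatives of the coordinates. Since these derivatives do not involve a kernel, it suffices to show that they grow quickly.

### A. The Singular Value Decomposition Approach

A scale of spaces with gap $\delta$ allows $k\approx1/\delta$ successive differentiations. If several feedback laws share the scale, the law may change at each differentiation. Section V shows that nonlinearity produces a polynomial identity among the resulting derivatives whose two sides have different degrees. This identity forces factorial growth.

### B. The Eigendecomposition Approach

If the kernel depends on $\mu$, only the powers of one operator $L_{F_\mu}$ are controlled, and the preceding argument is unavailable. Section VI instead uses polynomial dependence on $\mu$ to pass to high-gain limits. Exponential bounds survive these limits, which permits an induction on the dimension.

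### C. Related Work

Boundedness of Koopman composition operators forces affine dynamics on the Gaussian RKHS [5] and on nontrivial quasi-Banach spaces of entire functions of one variable [6]. Criteria for boundedness and compactness on a given RKHS are developed in [7]. These results do not exclude a kernel adapted to a given nonlinear field on a small region.

The closest result is due to Heeg and Worthmann [8]. They consider invariant spaces of any dimension that contain the coordinates and that every $L_{g_i}$ maps into the constants, so that the lifted model is linear in the input. Under a controllability condition and only $C^1$ regularity, they conclude that the system is affine-linear. A version of their result is the first step in Proposition 2 below. In the present paper no form is imposed on the lifted input, and in Theorem 2 no space needs to be shared between feedback laws. Finite-dimensional linear and bilinear embeddings are studied in [9] and [10]. An example in [11] shows that static feedback can destroy global convergence of a Chen-Fliess series. Proposition 3 proves a related growth statement for every system that satisfies Assumption 1.

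Several classical ideas are used. Upper bounds of order $1/\delta$ on scales of analytic functions go back to Ovsyannikov [12]. The iteration in Proposition 3 is modeled on the lemma on the logarithmic derivative and Borel's growth lemma [13]. Lemma 4 combines high-gain reduction [14] with the resolvent expansions of perturbation theory [15].

## IV. Iterated Lie Derivatives

Throughout, $C$ denotes a constant that is independent of the order of differentiation and may change between occurrences. Complex times and complex feedback coefficients are understood by complexification.

**Lemma 1.** An analytic, strongly accessible system has the following property.

> **(A)** If $h$ is analytic on a connected open set and $L_{g_i}L_f^kh\equiv0$ for all $i$ and all $k\ge0$, then $h$ is constant.

*Proof.* The span of the functions $L_f^kh$ is invariant under $L_f$ and is annihilated by each $L_{g_i}$. The vector fields that annihilate this span therefore include the $g_i$ and are invariant under brackets with $f$ and the $g_i$. Hence $\mathfrak s$ annihilates $h$, and $\partial h/\partial x=0$ on a dense set. ∎

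**Proposition 1.** Let $F$ be an analytic vector field, and let $\tilde H$ be an RKHS on a region $X$ that contains the coordinates. If $A_F$ maps a dense subspace of $\tilde H$ boundedly into $\tilde H$, then $|L_F^kx_j|\le C^{k+1}$ in the interior of $X$ for all $j$ and $k$.

*Proof.* The uniform boundedness principle gives $\sup_X|h|\le C\|h\|$. Let $A$ be the continuous extension of the operator. For a trajectory $\gamma$ in the interior of $X$, the identity
$$h(\gamma(t))-h(\gamma(0))=\int_0^t(Ah)(\gamma(s))\,ds$$
holds on the dense subspace, and therefore on $\tilde H$. Thus $Ah=L_Fh$ in the interior of $X$, and $L_F^kx_j=A^kx_j$ there. ∎

**Definition 1.** For an analytic field $F$ on an open set $U$, let $\mathcal E(F,U)$ be the set of analytic functions $h$ such that $|L_F^kh|\le C^{k+1}$ for all $k$, locally uniformly on $U$.

Along trajectories of $F$, such functions extend to entire functions of time of exponential type.

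**Lemma 2.** If $h\in\mathcal E(F,U)$, then $|\nabla L_F^kh|\le C^{k+1}$ locally uniformly on $U$. If $F$ is linear, then $\mathcal E(F,U)$ is an algebra that contains the polynomials and is closed under partial differentiation.

*Proof.* Repeated Cauchy estimates give $|L_F^kh|\le C^{k+1}k^k$ on a complex neighborhood of any point of $U$. Let $e_j$ be a coordinate vector and let $k\ge1$. For suitable $r$ and $C$, locally uniform in $z\in U$, the function
$$\psi(\zeta)=C^{-k-1}(L_F^kh)(z+r\zeta e_j)$$
is bounded by $k^k$ on the closed unit disc and by $1$ on its real diameter.

In either half-disc, the harmonic measure of the arc at $\zeta$ is $\frac2\pi\big|\arg\frac{1+\zeta}{1-\zeta}\big|\le2|\zeta|$. Hence $\log|\psi(\zeta)|\le2|\zeta|k\log k$. The Cauchy estimate on $|\zeta|=1/\log(k+3)$ yields $|\psi'(0)|\le e^{2k}\log(k+3)$, which proves the first assertion.

The Leibniz rule shows that $\mathcal E(F,U)$ is an algebra. If $F(x)=Mx$, this algebra contains the coordinates, and $\nabla L_Fh=(L_F+M^\top)\nabla h$. Therefore
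$$L_F^k\nabla h=\sum_{i=0}^k\binom ki(-M^\top)^{k-i}\nabla L_F^ih,$$
and the second assertion follows from the first. ∎

## V. A Lower Bound for the Singular Value Decomposition Approach

Set $x_0\equiv1$, and let $\mathcal V$ consist of $f$ and the fields $x_jg_i$, for $0\le j\le n$ and $1\le i\le m$. For a word $w=(v_1,\dots,v_k)$ over $\mathcal V$, write $|w|=k$ and $L_w=L_{v_1}\cdots L_{v_k}$. Let $W$ be the span of all $L_wx_j$, $0\le j\le n$, with the empty word included. Let $W^p$ be the span of products of $p$ elements of $W$.

### A. An Identity Forced by Nonlinearity

**Proposition 2.** Under Assumption 1, there are an integer $p\ge1$, a column $b$ of $g$, and a nonzero $q\in L_bW$ such that
$$x_j^{p+1}q\in W^p,\qquad j=0,\dots,n. \tag{2}$$

*Proof.* Suppose first that every $L_{g_i}$ maps $W$ into the constants. Since $W$ is invariant under $L_f$ and the $L_{g_i}$, the same then holds for every $v\in\mathfrak s$. The coordinates and the components of $f$ lie in $W$, so both $v$ and $\frac{\partial f}{\partial x}v$ are constant. Strong accessibility then makes the system affine-linear, contrary to Assumption 1.

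Hence some $\chi=L_{g_i}h$, with $h\in W$, is nonconstant. It satisfies $x_j\chi=L_{x_jg_i}h\in W$. If $x_j^r\psi\in W^r$ and $v\in\mathcal V$, then
$$x_j^{r+1}L_v\psi=x_jL_v(x_j^r\psi)-r(L_vx_j)\,x_j^r\psi\in W^{r+1}.$$
By induction, $x_j^{|w|+1}L_w\chi\in W^{|w|+1}$ for every word $w$.

By Lemma 1, $q=L_bL_f^k\chi$ is nonzero for some column $b$ and some $k$. Since $x_jq=L_{x_jb}L_f^k\chi$, relation (2) holds with $p=k+2$. ∎

### B. Factorial Growth

**Proposition 3.** Under Assumption 1, every nonempty open subset of $\Omega$ contains a point $z$ for which there is $c>0$ with the following property. For every sufficiently large $k$, at least one of the bounds
$$|L_wx_j(z)|\le2^k(ck)^{|w|},\qquad |w|\le k,\quad0\le j\le n, \tag{3}$$
fails.

*Proof.* Take $p$, $b$, and $q$ from Proposition 2, and select $z$ with $q(z)\ne0$. Then $b(z)\neq0$. Let $\psi$ be the finite list of functions $L_wx_j$ with $|w|\le\kappa$. Fix $\kappa\ge1$ so large that $q$ is a linear combination of entries of $\psi$ and
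$$x_j^{p+1}q=P_j(\psi)$$
for homogeneous polynomials $P_0,\dots,P_n$ of degree $p$.

A radius $r_0$, depending only on these data, is fixed in Step 3. Set
$$R=r_0+1,\qquad c=\frac{4^{-(p+3)}}{6(p+2)R}.$$
Suppose that (3) holds for some $k\ge\max(4\kappa,1/c)$.

*Step 1: Truncated flows.* A *block* is the list of all fields in $\mathcal V$, repeated $\kappa$ times. Let $\nu$ be its length. It contains every word of length at most $\kappa$ as a subsequence. For an integer $\beta\ge0$, let $v_0,\dots,v_{\beta\nu}$ be the field $b$ followed by $\beta$ blocks, and define
$$S_\beta h(t)=\sum_{|\alpha|\le k-\kappa}\frac{t^\alpha}{\alpha!}\,L_{v_0}^{\alpha_0}\cdots L_{v_{\beta\nu}}^{\alpha_{\beta\nu}}h(z).$$
This is the Taylor polynomial of $h$ evaluated along the concatenated flows. Hence $S_\beta$ is multiplicative up to terms of degree greater than $k-\kappa$.

Let $\mathbb T_\beta$ be the torus on which $|t_0|=r_0$ and the variables of the $i$th block have modulus $\epsilon_i=2^{-i}/\nu$. On this torus, $\sum_l|t_l|\le R$.

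Put $B=2^k(ck)^\kappa$. By (3), the terms of degree $d$ in any entry of $S_\beta\psi$ have total modulus at most $B(ckR)^d/d!$ on $\mathbb T_\beta$. In a product of at most $p+2$ entries, the terms of degree at least $k/2$ therefore have total modulus at most
$$B^{p+2}\sum_{d\ge k/2}\frac{((p+2)ckR)^d}{d!}\le B^{p+2}\sum_{d\ge k/2}\big(6(p+2)cR\big)^d\le2^{1-k}(ck)^{\kappa(p+2)}.$$
This tends to zero as $k\to\infty$, uniformly in $\beta$. Thus, for large $k$ and all $\beta$, the estimates
$$\big|(S_\beta x_j)^{p+1}S_\beta q-P_j(S_\beta\psi)\big|\le1, \tag{4}$$
$$\big|S_\beta L_wx_j(t)-\partial_\eta^wS_{\beta+1}x_j(t,0)\big|\le1,\qquad|w|\le\kappa, \tag{5}$$
hold on $\mathbb T_\beta$. Here $\eta$ denotes the variables of the last block, and $\partial_\eta^w$ differentiates once in each variable of a subsequence that spells $w$. Indeed, both differences contain only terms of degree greater than $k-2\kappa\ge k/2$.

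*Step 2: A growth inequality.* Let $Y_\beta=\max_{0\le j\le n}|S_\beta x_j|$, and let $Z_\beta$ be the largest modulus of an entry of $S_\beta\psi$. Both are at least $1$. Let $\langle\cdot\rangle$ denote the mean over $\mathbb T_\beta$, and set $T_\beta=\langle\log Y_\beta\rangle$.

By (4), $Y_\beta^{p+1}|S_\beta q|\le C_1Z_\beta^p$, where $C_1$ depends only on the $P_j$. Plurisubharmonicity gives $\langle\log|S_\beta q|\rangle\ge\log|q(z)|$. Hence
$$(p+1)T_\beta\le p\langle\log Z_\beta\rangle+\log\frac{C_1}{|q(z)|}. \tag{6}$$

For fixed $t$, the function $\eta\mapsto\log Y_{\beta+1}(t,\eta)$ is nonnegative and plurisubharmonic. Let $\tau(t)$ be its mean over the torus of radius $\epsilon_{\beta+1}$, so that $\langle\tau\rangle=T_{\beta+1}$. Select $\theta\in(0,1)$ with
$$\Big(\frac{1+\theta}{1-\theta}\Big)^\nu=1+\frac1{2p}.$$
The Poisson integral bounds this function by $(1+\frac1{2p})\tau(t)$ on the polydisc of radius $\theta\epsilon_{\beta+1}$. The Cauchy estimate and (5) then give
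$$\log Z_\beta(t)\le\Big(1+\frac1{2p}\Big)\tau(t)+\kappa\log\frac1{\theta\epsilon_{\beta+1}}+\log2.$$
Substitution into (6) yields
$$T_{\beta+1}\ge\gamma T_\beta-C_2(\beta+1),\qquad\gamma=\frac{p+1}{p+1/2}>1, \tag{7}$$
where $C_2>0$ is independent of $k$, $\beta$, and $r_0$.

*Step 3: Contradiction.* Select $j$ with $b_j(z)\ne0$. The polynomial $S_0x_j-z_j$ begins with $b_j(z)t_0$, and its modulus is at most $(1+|z_j|)Y_0$. Jensen's formula gives
$$T_0\ge\log\frac{r_0|b_j(z)|}{1+|z_j|}.$$
Fix $r_0$ so that the right side is at least $1+C_2\sum_{i\ge1}i\gamma^{-i}$. Then (7) gives $T_\beta\ge\gamma^\beta$ for all $\beta$. However, Step 1 gives $T_\beta\le\log B+ckR$ for all $\beta$, which is a contradiction. ∎

### C. The Cost of Closing the Gap

**Definition 2.** A *scale* on a region $X$ is a family of RKHSs $\tilde H_\rho$ on $X$, indexed by $\rho\in[\rho_r,\rho_d]$ with $\rho_r<\rho_d$, such that $\tilde H_{\rho_d}$ contains the coordinates and the kernels satisfy $\sup_\rho\tilde K_\rho(x,x)<\infty$ for each $x\in X$. Given laws $\mu_0,\dots,\mu_N\in\mathcal A$, set
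$$\Lambda(\delta)=\max_{0\le i\le N}\ \sup_{\rho_r+\delta\le\rho\le\rho_d}\|A_{F_{\mu_i}}\|_{\tilde H_\rho\to\tilde H_{\rho-\delta}}.$$
The norm is taken to be infinite unless the operator is everywhere defined and bounded.

The kernels $\exp(x^\top y/\rho)$ used in [1] form a scale. In general, the spaces need not be nested.

**Theorem 1.** Let Assumption 1 hold, let $X$ be a region, and let $\mu_0,\dots,\mu_N\in\mathcal A$ be affinely independent. There is $c_*>0$, depending only on the system, the region, and these laws, such that every scale on $X$ satisfies
$$\liminf_{\delta\to0}\delta\,\Lambda(\delta)\ge c_*(\rho_d-\rho_r).$$

*Proof.* Take $z$ in the interior of $X$ and $c>0$ from Proposition 3. By affine independence, each field in $\mathcal V$ is a linear combination of the $F_{\mu_i}$. Let $C_3$ bound the sums of the moduli of the coefficients.

Set $k=\lfloor(\rho_d-\rho_r)/\delta\rfloor$. Moving down the scale by $\delta$ at each differentiation gives
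$$|L_wx_j(z)|\le C_4\big(C_3\Lambda(\delta)\big)^{|w|},\qquad|w|\le k,$$
where $C_4\ge1$ depends on the scale but not on $\delta$. For small $\delta$, $C_4\le2^k$, and Proposition 3 forces $C_3\Lambda(\delta)>ck$. The theorem follows with $c_*=c/C_3$. ∎

The next proposition uses standard constructions to show that the order is sharp and that it separates nonlinear from affine-linear systems.

**Proposition 4.** For every analytic system and every region, there is a scale with $\Lambda(\delta)=O(1/\delta)$. For an affine-linear system and any $\varepsilon>0$, there is a scale with $\Lambda(\delta)=O(\delta^{-\varepsilon})$. In both cases the spaces contain all polynomials, and the operators $A_{F_\mu}:\tilde H_\rho\to\tilde H_{\rho-\delta}$ are compact for all $\mu\in\mathcal A$ and $\delta>0$.

*Proof.* Let $D_\rho\subset\mathbb C^n$ be the open $\rho$-neighborhood of $X$. Select $0<\rho_r<\rho_d$ so that $f$ and $g$ extend to bounded holomorphic functions on $D_{\rho_d}$. Let $\tilde H_\rho$ be the Bergman space of $D_\rho$, restricted to $X$. For $\zeta\in D_{\rho-\delta}$,
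$$\partial_jh(\zeta)=\frac1{2\pi\delta}\int_0^{2\pi}h(\zeta+\delta e^{\mathrm is}e_j)e^{-\mathrm is}\,ds.$$
Minkowski's inequality gives $\|\partial_jh\|_{\rho-\delta}\le\|h\|_\rho/\delta$. Multiplication by the components of $F_\mu$ is bounded uniformly in $\rho$, and Montel's theorem gives compactness.

For an affine-linear system, take $\rho\in[0,1]$ and
$$\Big\|\sum_\alpha h_\alpha x^\alpha\Big\|_\rho^2=\sum_\alpha|h_\alpha|^2\,\alpha!\,\exp\big(2\rho|\alpha|^{1/\varepsilon}\big).$$
The operators $\partial_j$ and $x_i\partial_j$ map distinct homogeneous degrees to orthogonal subspaces. On degree $d$, their norms from $\tilde H_\rho$ to $\tilde H_{\rho-\delta}$ are at most $d\exp(-\delta d^{1/\varepsilon})$. These numbers tend to zero as $d\to\infty$, and their supremum is $O(\delta^{-\varepsilon})$. ∎

## VI. A Lower Bound for the Eigendecomposition Approach

In this section the kernel may depend on the feedback law. All systems and functions are real analytic.

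### A. Uniformity in the Feedback Law

The quantity $L_{F_\mu}^kh(z)$ is a polynomial of degree at most $k$ in the coefficients of $\mu$.

**Definition 3.** A function $h$ is *tame* on an open set $U$ if
$$|L_{F_\mu}^kh(z)|\le C^{k+1}(1+|\mu|)^k$$
for all $z\in U$, all $k\ge0$, and all complex affine laws $\mu$.

Because of the degree bound, it suffices to check the inequality for $|\mu|\le1$. Tame functions form a vector space that contains the constants. Tameness is preserved by affine changes of coordinates and by deletion of inputs.

**Lemma 3.** Suppose that for each $z$ in a nonempty open set $U$, the laws $\mu\in\mathcal A$ with $\sup_k|L_{F_\mu}^kh(z)|^{1/(k+1)}<\infty$ form a set of positive measure. Then $h$ is tame on some ball in $U$.

*Proof.* Fix $z$. There is a compact set $S$ of positive measure, contained in a cube $Q\subset\mathbb R^N$, on which the supremum is uniformly bounded. The Remez inequality of Brudnyi and Ganzburg [16] states that
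$$\sup_Q|P|\le\Big(\frac{4N\operatorname{vol}Q}{\operatorname{vol}S}\Big)^k\sup_S|P|$$
for real polynomials $P$ of degree at most $k$. Bernstein's growth inequality, applied in each variable, bounds $P$ on the complex unit polydisc by $C^k\sup_Q|P|$.

The inequality of Definition 3 therefore holds at $z$ with some integer constant. The set of points at which a given integer works is closed in $U$, so the Baire category theorem completes the proof. ∎

Write $[s^j]$ for the coefficient of $s^j$. Since $g\mu_1+sF_{\mu_0}=sF_{\mu_0+\mu_1/s}$, the Cauchy estimate on $|s|=1$ shows that a tame function satisfies
$$\big|[s^j](L_{g\mu_1}+sL_{F_{\mu_0}})^kh(z)\big|\le C^{k+1},\qquad z\in U,\quad 0\le j\le k. \tag{8}$$
The constant is uniform for $\mu_0$ and $\mu_1$ in bounded sets. The case $j=0$ bounds $L_{g\mu_1}^kh$.

### B. High-Gain Limits

**Lemma 4.** Let $b$ be a column of $g$, and let $F=F_{\mu_0}$ with $\mu_0\in\mathcal A$.

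(a) Let $\ell$ be an affine function that is tame on $U$, and suppose that $\omega=L_b\ell$ satisfies $L_b\omega\equiv0$. If $\ell(z)=0$ and $\omega(z)=1$ at some $z\in U$, then $L_F\ell(z)\,L_F\omega(z)=0$.

(b) If $b$ is constant and $\pi$ is a row vector with $\pi b=1$, then every function that is tame on $U$ belongs to $\mathcal E(F-(\pi F)b,U)$.

*Proof.* For (b), fix $z\in U$ and set $\ell(x)=\pi(x-z)$, so that $\omega\equiv1$. In both cases, complete $\ell$ to analytic coordinates $(\ell,y)$ centered at $z$, with $L_by=0$. Then $\omega=\omega(y)$, and
$$E:=L_{\ell b}=\omega(y)\,\ell\,\partial_\ell,\qquad L_F=\sum_{i\ge0}\ell^i\big(\alpha_i(y)\partial_\ell+D_i\big),$$
where the $D_i$ are vector fields in $y$.

For a tame function $h$, define formal series in $\ell$ and $1/\lambda$ by
$$r_0=(\lambda-E)^{-1}h,\qquad r_{j+1}=(\lambda-E)^{-1}L_Fr_j,\qquad r_j=\sum_{i\ge0}r_{j,i}(y,\lambda)\ell^i.$$
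The resolvent divides the coefficient of $\ell^i$ by $\lambda-i\omega$, and a differentiation in $y$ adds at most one such denominator. Thus $r_{j,i}$ is a finite sum of terms, each an analytic function of $y$ times at most $2j+1$ factors $(\lambda-l\omega)^{-1}$ with integers $l\ge0$. If $\omega\equiv1$, there are exactly $j+1$ factors. The first two coefficients satisfy
$$\begin{aligned}\lambda r_{j+1,0}&=D_0r_{j,0}+\alpha_0r_{j,1},\\(\lambda-\omega)r_{j+1,1}&=D_0r_{j,1}+D_1r_{j,0}+\alpha_1r_{j,1}+2\alpha_0r_{j,2}.\end{aligned} \tag{9}$$

The rational function $R_j(\lambda)=r_{j,0}(0,\lambda)$ has poles only at nonnegative integers, of order at most $2j+1$. By the Neumann series, its expansion at infinity is
$$R_j(\lambda)=\sum_{k\ge j}\lambda^{-k-1}[s^j](E+sL_F)^kh(z).$$
Let $J\ge1$ be an integer that serves as the constant in (8). Then $R_j$ has no poles in $|\lambda|>J$, and $|R_j|\le1$ on $|\lambda|=2J$. Consequently $R_j(\lambda)\prod_{l=0}^J(\lambda-l)^{2j+1}$ is a polynomial, bounded by $(3J)^{(J+1)(2j+1)}$ on $|\lambda|\le2J$. Cauchy estimates on the circles of radius $1/2$ about $0$ and $1$ show that every coefficient of the principal parts of $R_j$ at these two points has modulus at most
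$$(6J)^{(J+1)(2j+1)}. \tag{10}$$
This bound is exponential in $j$.

For (b), each term of $r_{j,1}$ contains a factor $(\lambda-1)^{-1}$, so its pole at $0$ has order at most $j$. By (9) and induction, the coefficient of $\lambda^{-j-1}$ in the expansion of $r_{j,0}$ at $0$ is $D_0^j(h|_{\ell=0})$. The field $F-(\pi F)b$ is tangent to $\{\ell=0\}$ and restricts to $D_0$ there. Since $J$ can be selected locally uniformly in $z$, (10) proves (b).

For (a), take $h=\ell$, so that $r_0=\ell/(\lambda-\omega)$. Call the number of factors $(\lambda-\omega)^{-1}$ in a term its *order*. Induction using (9) shows that $r_{j,0}$ has order at most $2j-1$ for $j\ge1$, and that
$$r_{j,1}=\frac{(2j-1)!!\,(D_0\omega)^j}{(\lambda-\omega)^{2j+1}}+\text{terms of order at most }2j.$$
Indeed, on the right side of the second equation in (9), order $2j+2$ arises only when $D_0$ differentiates the displayed denominator. By the first equation, the coefficient of $(\lambda-1)^{-2j-1}$ in $R_{j+1}$ is
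$$(2j-1)!!\;L_F\ell(z)\,\big(L_F\omega(z)\big)^j.$$
This is compatible with (10) for all $j$ only if $L_F\ell(z)L_F\omega(z)=0$. ∎

### C. The Input Directions

**Proposition 5.** If the system has property (A) and its coordinates are tame on a ball $U$, then $g$ is constant.

*Proof.* Fix a column $b$, an index $r$, and $z\in U$. By (8), the integral curves through $z$ of $b$ and of $(x_r-\zeta)b$, for $\zeta\in\mathbb C$, have entire coordinates.

Let $w$ be the $r$th coordinate of the integral curve of $b$, and let $\sigma$ solve
$$\dot\sigma=w(\sigma)-\zeta,\qquad\sigma(0)=0.$$
Near $t=0$, $w\circ\sigma$ is the $r$th coordinate of the integral curve of $(x_r-\zeta)b$. Hence $\dot\sigma$, and therefore $\sigma$, extends to an entire function. The differential equation persists by the identity theorem.

If $\zeta\ne w(0)$, then $\sigma$ is nonconstant, and by uniqueness of solutions it omits every zero of $w-\zeta$. By Picard's theorem there is at most one such zero. Since nonconstant entire functions are open maps, $w$ is either constant or injective, and hence affine. Thus $L_bb_r(z)=w''(0)=0$. Since $z$ was arbitrary, $L_bb_r\equiv0$.

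Now suppose that $b_r(z)\neq0$. Apply Lemma 4(a) with $\ell=(x_r-z_r)/b_r(z)$ and $F=f+gu$, where $u\in\mathbb R^m$ is constant. This gives $L_F\ell(z)\,L_Fb_r(z)=0$ for all $u$. Both factors are affine in $u$, and the first is not identically zero because $L_b\ell(z)=1$. Therefore $L_fb_r(z)=0$ and $L_{g_i}b_r(z)=0$ for all $i$. By analyticity these identities hold everywhere, and (A) shows that $b_r$ is constant. ∎

When $g$ is constant and $g_1\ne0$, select linear coordinates $(v,y)\in\mathbb R\times\mathbb R^{n-1}$ with $g_1=\partial_v$. Write $f=(a,\varphi)$ in these coordinates.

**Lemma 5.** Let $g$ be constant with $g_1=\partial_v$, and let $U=I\times U'$ be an open box.

(a) Every function that is tame on $U$ has the form $\sum_{i=0}^dh_i(y)v^i$ with analytic $h_i$.

(b) If the coordinates are tame on $U$, then so are the components of $f$, and $\varphi=\varphi_0(y)+v\varphi_1(y)$.

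*Proof.* (a) Fix $v_0\in I$. By (8) applied to $\partial_v$, the function $h(\cdot,y)$ extends to an entire function. By (8) applied to $(v-v_0+1)\partial_v$,
$$|h(v_0-1+e^t,y)|\le Ce^{C|t|},\qquad t\in\mathbb C,$$
uniformly in $y\in U'$. Taking the principal logarithm for $t$ shows that $h(\cdot,y)$ has polynomial growth. It is therefore a polynomial whose degree is bounded independently of $y$.

(b) The identity $L_{F_\mu}^kf_j=L_{F_\mu}^{k+1}x_j-L_{F_\mu}^k(g\mu)_j$ shows that $f_j$ is tame. Thus $\varphi$ is polynomial in $v$.

Fix $z=(v_0,y_0)\in U$ and an index $i$. Let $\mu_\epsilon$ have first component $\epsilon^{-1}+\epsilon^{-2}(y_i-y_{0,i})$ and all other components zero. Along the closed-loop trajectory from $z$, the functions $V_\epsilon(t)=v(\epsilon t)$ and $Y_\epsilon(t)=(y(\epsilon t)-y_0)/\epsilon$ satisfy
$$\dot V_\epsilon=1+Y_{\epsilon,i}+\epsilon\,a(V_\epsilon,y_0+\epsilon Y_\epsilon),\qquad\dot Y_\epsilon=\varphi(V_\epsilon,y_0+\epsilon Y_\epsilon).$$
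This system is regular at $\epsilon=0$. Hence the Laurent polynomial $V_\epsilon^{(k)}(0)=\epsilon^kL_{F_{\mu_\epsilon}}^kv(z)$ has no pole at $\epsilon=0$. By tameness it is bounded by $C^{k+1}$ on $|\epsilon|=1$, and by the maximum principle also at $\epsilon=0$.

It follows that $V_0$ is an entire function of exponential type with
$$\ddot V_0=\varphi_i(V_0,y_0),\qquad\dot V_0(0)=1.$$
Its maximum modulus $M(r)$ tends to infinity. If $\varphi_i(\cdot,y_0)$ had degree at least two, the Cauchy estimate would give $M(r+1)\ge M(r)^2/C$ for large $r$. The growth would then be doubly exponential, which is a contradiction. ∎

### D. Chains of Integrators

High-gain reduction discards any nonlinearity in the direction of the input. Systems of the form
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=a(x)+u \tag{11}$$
therefore require a separate argument.

**Lemma 6.** For a system of the form (11), every function that is tame on a ball is a polynomial.

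*Proof.* The proof is by induction on $n$. Restrict to a box $U=U'\times I$, and write $y=(x_1,\dots,x_{n-1})$. By Lemma 5(a), a tame function has the form $h=\sum_{i=0}^dh_i(y)x_n^i$. This settles the case $n=1$.

For $n\ge2$ and a row vector $K\in\mathbb R^{1\times(n-1)}$, apply Lemma 4(b) with $F=f$ and $\pi=(-K,1)$. It gives $h\in\mathcal E(G_K,U)$, where
$$G_K(x)=\Big(x_2,\dots,x_n,\ \sum_{i<n}K_ix_{i+1}\Big)$$
is linear. By Lemma 2, $h_d=\partial_n^dh/d!$ belongs to $\mathcal E(G_K,U)$. Subtracting $h_dx_n^d$ and repeating shows that every $h_i$ does.

Each hyperplane $x_n=Ky+u_0$ is invariant under $G_K$. On it, $G_K$ is the closed loop of the chain of length $n-1$, with $a=0$, under the law $Ky+u_0$. For each $y_0\in U'$, the laws with $Ky_0+u_0\in I$ form a nonempty open set. By Lemma 3, each $h_i$ is tame on some ball for the shorter chain. By induction and analyticity, it is a polynomial. ∎

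**Proposition 6.** If the coordinates of (11) are tame on a ball $U$, then $a$ is affine.

*Proof.* By Lemmas 5(b) and 6, $a$ is a polynomial, so the system extends to $\mathbb R^n$. Select $\mu=Kx+u_0$ so that the origin is a locally exponentially stable equilibrium of $F=F_\mu$.

For $z\in U$, the trajectory $x(t;z)$ is entire. By Lemma 2, the functions $\partial x_1(t;z)/\partial z_j$, $j=1,\dots,n$, are entire of exponential type. They form a fundamental system of solutions of
$$\eta^{(n)}=\sum_{i=1}^n\big(\partial_ia(x(t;z))+K_i\big)\eta^{(i-1)},$$
whose coefficients are entire.

Wittich's theorem [13, Theorem 4.1] states that if all solutions of a monic scalar linear differential equation with entire coefficients have finite order, then the coefficients are polynomials. Thus, for each $i$ and each $z\in U$, $L_F^k\partial_ia(z)=0$ for some $k$. A ball is not covered by the zero sets of countably many nonzero polynomials, so $L_F^k\partial_ia\equiv0$ on $\mathbb R^n$ for some $k$.

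Along any trajectory that converges to the origin, $\partial_ia$ is therefore a polynomial in time with a finite limit. Hence it equals $\partial_ia(0)$. This shows that $\nabla a$ is constant near the origin, and thus everywhere. ∎

### E. Unboundedness for Almost Every Feedback Law

**Proposition 7.** If a system has property (A) and its coordinates are tame on a ball, then it is affine-linear.

*Proof.* The proof is by induction on $n$. By Proposition 5, $g$ is constant, and by (A) it is nonzero. If $n=1$, retain one nonzero input and apply Proposition 6.

Let $n\ge2$. Take any nonzero column of $g$, number it first, and use the coordinates of Lemma 5 on a box $I\times U'$. Consider the reduced system on $U'$,
$$\dot y=\varphi_0(y)+\varphi_1(y)v+\sum_{i\ge2}\bar g_iu_i, \tag{12}$$
where $\bar g_i$ is the $y$-component of $g_i$ and $v$ is regarded as an input.

The system (12) has property (A). Indeed, if $h(y)$ satisfies the hypothesis of (A) for (12), then induction on $k$ gives $L_f^kh=L_{\varphi_0}^kh$. Hence $h$ satisfies the hypothesis of (A) for the original system and is constant.

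The coordinates of (12) are tame on some ball. To see this, consider the law $v=Ky+u_0$, $u_i=\mu_i(y)$, with affine $\mu_i$. Apply Lemma 4(b) with $b=g_1$, $\pi=(1,-K)$, and $F=f+\sum_{i\ge2}g_i\mu_i$. On the hyperplane $v=Ky+u_0$, the projected field is the closed loop of (12). The Lie derivatives of the coordinates at $y_0\in U'$ are therefore exponentially bounded whenever $Ky_0+u_0\in I$. These laws form a nonempty open set, so Lemma 3 applies to each coordinate in turn.

By induction, (12) is affine-linear. Consequently, every linear functional that annihilates $g_1$ maps $f$ to an affine function. If $g$ has two independent columns, the functionals that annihilate one or the other span the dual space, and $f$ is affine.

Otherwise all columns are multiples of $g_1$, and the other inputs can be deleted. Then (12) reads $\dot y=A'y+d'+b'v$, and (A) implies that $(A',b')$ is controllable. Select a row vector $\sigma$ with $\sigma(A')^ib'=0$ for $0\le i<n-2$ and $\sigma(A')^{n-2}b'=1$. The functions $L_f^{i-1}(\sigma y)$, $i=1,\dots,n$, are affine coordinates in which the original system has the form (11). Proposition 6 completes the proof. ∎

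**Theorem 2.** Under Assumption 1, there is a Lebesgue null set $\mathcal N\subset\mathcal A$ with the following property. Let $\mu\notin\mathcal N$, let $X$ be any region, and let $\tilde H$ be any RKHS on $X$ that contains the coordinates. Then $A_{F_\mu}$ does not map any dense subspace of $\tilde H$ boundedly into $\tilde H$. In particular, if $A_{F_\mu}$ is defined on a dense subspace $\mathcal D$, then
$$\sup_{h\in\mathcal D,\ \|h\|\le1}\|A_{F_\mu}h-\hat Ah\|=\infty$$
for every bounded operator $\hat A$ on $\tilde H$.

*Proof.* Let $U_1,U_2,\dots$ be a countable base of balls for $\Omega$. Let $\mathcal N_i$ be the set of laws for which there is $C$ with $|L_{F_\mu}^kx_j|\le C^{k+1}$ on $U_i$ for all $j$ and $k$. This set is a countable union of closed sets.

If $\mathcal N_i$ had positive measure, Lemma 3, applied to each coordinate in turn, would make the coordinates tame on a ball. Lemma 1 and Proposition 7 would then contradict Assumption 1. Thus $\mathcal N=\bigcup_i\mathcal N_i$ is null. By Proposition 1, it contains every law for which a bounded representation exists on some region. ∎

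Every finite-dimensional function space is an RKHS, which gives the following consequence.

**Corollary 1.** Under Assumption 1, for almost every $\mu\in\mathcal A$, no nonempty open subset of $\Omega$ carries a finite-dimensional $L_{F_\mu}$-invariant space of continuously differentiable functions that contains the coordinates.

## VII. Examples

### A. The Duffing Oscillator and the Two-Link Manipulator

The Duffing oscillator in [1] is
$$\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3+(2+\sin x_1)u.$$
This system and the two-link manipulator in [1] are analytic and have nonconstant $g$. In both, the fields $g_i$ and $[f,g_i]$ span the state space. Both therefore satisfy Assumption 1.

Theorem 2 does not identify the exceptional laws, but the law $\mu(x)=-2x_1-2x_2$ used for the oscillator in [1] can be checked directly. Suppose that a bounded representation on one RKHS containing the coordinates existed. By Proposition 1 and Lemma 2, $x(t;z)$ and $\Delta(t)=\det\partial x(t;z)/\partial z$ would be entire of exponential type for $z$ in an open set. Since $F_\mu$ is entire,
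$$\Delta(t)=\exp\int_0^t\operatorname{div}F_\mu(x(s;z))\,ds$$
has no zeros, so $\Delta(t)=e^{\lambda t}$ for some $\lambda$. The divergence would then be constant along trajectories. This is false, because $L_{F_\mu}\operatorname{div}F_\mu=-2x_2\cos x_1$.

### B. Accessibility Is Not Sufficient

For $\dot x_1=1$, $\dot x_2=x_1^2+u$, the fields $f$ and $g$ span $\mathbb R^2$, but $\mathfrak s$ does not. The span of $1,x_1,x_1^2,x_2$ is invariant under $L_{F_\mu}$ for every affine law. Both theorems therefore fail if strong accessibility is replaced by accessibility.

### C. The Offset Is Necessary

Let $(A,b)$ be a controllable single-input pair with $b_1\ne0$. Near the origin, define a system with state $x$ by
$$x=(1+\xi_1)\xi,\qquad\dot\xi=A\xi+\frac{b}{1+\xi_1}u.$$
Its linearization at the origin is $(A,b)$, and its input field $b+b_1\xi/(1+\xi_1)$ is not constant. Assumption 1 therefore holds.

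Every law $u=Kx$ gives $\dot\xi=(A+bK)\xi$. The polynomials of degree at most two in $\xi$ form a space that contains the coordinates $x_j$ and is invariant for all these laws. Thus the exceptional set in Theorem 2 can contain a hyperplane of $\mathcal A$. Likewise, the $N+1$ affinely independent laws in Theorem 1 cannot in general be replaced by $N$.

## VIII. Discussion

The two theorems have different strengths. Theorem 1 gives a sharp rate but requires several laws to share the spaces, as they do when one data set and one choice of kernels serve many controllers. Theorem 2 allows a new kernel for each law. Whether the $1/\delta$ bound also holds for almost every individual law, with a scale tailored to that law, is not settled here. No attempt has been made to optimize $c_*$.

The results concern the operator norm of the total derivative operator on spaces that contain the coordinates. They do not rule out convergence of the estimated vector field, convergence in weaker topologies, or compactness of resolvents and time-$t$ Koopman operators. They are therefore consistent with the accurate indirect predictions reported for both algorithms in [1].

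## IX. Conclusion

For analytic, strongly accessible control-affine systems that are not affine-linear, and for domain spaces that contain the coordinates, norm convergent approximation of the total derivative operator requires two different RKHSs under almost every affine feedback law. When one scale serves an affine basis of the feedback laws, the least possible growth of the operator norm as the spaces approach each other has order $1/\delta$. In this setting, the separation of domain and range in [1] cannot be removed by a better choice of kernel.
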